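\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Sp}{\mathrm{Sp}}

\begin{document}
\title{ON THE CONVEX RELAXATIONS OF MANY-TO-ONE STRONGLY STABLE FRACTIONAL MATCHINGS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a many-to-one market with strict responsive preferences, we prove that the doubly nonnegative relaxation of the quadratic equations defining strongly stable fractional matchings gives exactly the lotteries over stable matchings. So do two Sherali--Adams or Lov\'asz--Schrijver rounds on the usual linear system, written with variables for unmatched workers, while one round may fail. When indifferences are allowed, the worst-case number of Sherali--Adams rounds needed to derive the comb inequalities of a firm with quota $q$ is $\log_2\log_2 q+O(1)$ if only workers may be indifferent, and $\Theta(q)$ if firms may be.
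\end{abstract}

\noindent\textit{MSC subject classification:} Primary: 90C22, 90C57; secondary: 91B68.

\section{Introduction.}

In a many-to-one matching market each firm has several positions and each worker takes at most one. A matching is stable if it uses only acceptable pairs and no firm and worker would both gain by matching with each other. To randomize among stable matchings, or to optimize over them, one needs to understand the convex hull of their incidence vectors.

For the marriage market, Vande Vate \cite{VV}, Rothblum \cite{Rb} and Roth \textit{et al.} \cite{RRV} describe this hull with one stability inequality for each acceptable pair. Ba\"iou and Balinski \cite{BB} study the direct extension of this system to larger quotas. It defines a polytope $SCP$, whose points are called stable fractional matchings, and it underlies the integer programs of Kwanashie and Manlove \cite{KM} and Delorme \textit{et al.} \cite{De}. However, some points of $SCP$ are not lotteries over stable matchings. Ba\"iou and Balinski obtain an exact description from a much larger family, the comb inequalities.

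Neme and Oviedo \cite{NO} extend to these markets the strong stability condition of Roth \textit{et al.} \cite{RRV}, which consists of one quadratic equation for each acceptable pair. They prove that every strongly stable fractional matching is a lottery over an ordered family of stable matchings, and they deduce that no fractional vertex of $SCP$ is strongly stable. Thus the quadratic equations remove all the spurious points of the linear system, at the price of convexity. We ask whether they still remove those points after they are convexified in the standard ways.

Our first result is that, with strict preferences, the semidefinite convexification does. Replace each entry of a fractional matching by a vector and each product by an inner product, and require the inner products between entries to be nonnegative. The feasible fractional matchings are then exactly the lotteries over stable matchings (Theorem~\ref{thm:sdp}). The one-dimensional case is Theorem~1 of \cite{NO}. The proof adds up the strong stability conditions around a cycle in the preferences and finds a sum of squares.

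For linear convexifications the answer is more delicate. One round of the procedure of Sherali and Adams \cite{SA}, or of Lov\'asz and Schrijver \cite{LS}, already imposes the linearized strong stability equations. We give a market with five firms in which this is not enough. On the other hand, two rounds suffice in every market with strict preferences, whatever its size and quotas (Theorem~\ref{thm:two}). Throughout, being unmatched is treated as an option with its own variable.

These two results use the structure of the whole market, and that structure is lost when agents can be indifferent. The comb inequalities remain valid, and we determine the order of the number of Sherali--Adams rounds needed to derive them (Theorem~\ref{thm:ties}). For a firm with quota $q$, the worst case is $\log_2\log_2q$, up to an additive constant, if only workers can be indifferent. It is linear in $q$ if firms can be indifferent, even when all workers have strict preferences.

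Other exact descriptions of the hull are known for strict preferences. Sethuraman \textit{et al.} \cite{STQ} study the geometry of the comb description, and Fleiner \cite{Fl} treats many-to-many markets. Faenza and Zhang \cite{FZ} obtain descriptions of polynomial size from the rotation poset, for a wide class of choice functions. So it is known that the hull is tractable. Our contribution is to show that general procedures, applied to the pairwise conditions and without any preprocessing, reach it after a constant number of rounds, and to find that number. This does not follow from tractability: for the matching polytope of a complete graph, both the linear and the semidefinite procedures need linearly many rounds \cite{MS,ST}. We know of no earlier study of these procedures on $SCP$.

Several of our tools are borrowed. The rounding by quantiles is due to Teo and Sethuraman \cite{TS}. The cycles are the rotations of Irving and Leather \cite{IL}, extended to quotas by Bansal \textit{et al.} \cite{BAM} and Cheng \textit{et al.} \cite{CMS}. The doubly logarithmic upper bound uses a binary search over scales, as in Willard's protocol for multiple access channels \cite{Wi}. The matching lower bound adapts the averaging proof of Kraft's inequality.

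Section 2 presents the market and the relaxations. Section 3 treats the semidefinite relaxation, Section 4 the linear ones, and Section 5 markets with indifferences. The lemmas are proved in the Appendix.

\section{Preliminary Results.}

A market $(F,W,P,\boldsymbol q)$ has a finite set of firms $F$, a finite set of workers $W$, a preference profile $P$, and a positive integer quota $q_f$ for each firm. Firms have responsive preferences, so only their rankings of individual workers matter. Preferences are strict until Section 5. We write $A$ for the set of mutually acceptable pairs, and every comparison or sum involving a firm and a worker is restricted to $A$.

The \textit{options} of a worker $w$ are the firms $f$ with $(f,w)\in A$ and the option $\emptyset$ of being unmatched, which she ranks last. An \textit{assignment} $\mu$ gives each worker an option $\mu(w)$, and $\mu(f)$ is the set of workers assigned to $f$. It is a \textit{matching} if $|\mu(f)|\le q_f$ for all $f$. A matching is \textit{stable} if, whenever $f\succ_w\mu(w)$, the set $\mu(f)$ consists of $q_f$ workers whom $f$ prefers to $w$. We identify an assignment with its incidence vector, whose coordinates are the pairs $\alpha=(o,w)$ with $o$ an option of $w$.

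We use the following classical fact (see Roth and Sotomayor \cite[Chapter 5]{RS}).

\medskip
\noindent\textbf{Theorem (Lattice).} \textit{With strict preferences, giving each worker the better of her options under two stable matchings produces a stable matching.}

\subsection{Linear and Quadratic Conditions.}

Define the affine functions
\[
p_{o,w}=\sum_{i\succeq_w o}x_{i,w},\qquad d_{f,w}=\sum_{i\prec_w f}x_{i,w},\qquad c_f=q_f-\sum_j x_{f,j},
\]
\[
g_{f,w}=\sum_{j\succ_f w}x_{f,j}-q_f\,d_{f,w},\qquad s_{f,w}=q_f-\sum_{j\succeq_f w}x_{f,j}.
\]
The polytope $CP$ of fractional matchings is given by $x\ge0$, $\sum_o x_{o,w}=1$ for all $w$, and $c_f\ge0$ for all $f$. On it, $d_{f,w}=1-p_{f,w}$. Adding $g_{f,w}\ge0$ for all $(f,w)\in A$ gives $SCP$, whose integer points are the stable matchings. We write $SMP$ for their convex hull. A point $x\in CP$ is \textit{strongly stable} if
\begin{equation}\label{eq:ss}
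s_{f,w}(x)\,d_{f,w}(x)=0\qquad\text{for all }(f,w)\in A.
\end{equation}
Every stable matching satisfies (\ref{eq:ss}).

\begin{definition}
For $x\in CP$ and $0<\theta\le1$, the \textbf{quantile assignment} $\mu_{x,\theta}$ gives each worker $w$ her best option $o$ with $p_{o,w}(x)\ge\theta$. We write $\mu_x=\mu_{x,1}$.
\end{definition}

These assignments use only positive entries of $x$, and $\mu_x$ gives each worker her worst option in the support of $x$. Worker $w$ receives $o$ on an interval of values of $\theta$ of length $x_{o,w}$. Hence
\begin{equation}\label{eq:int}
x=\int_0^1\mu_{x,\theta}\,d\theta ,
\end{equation}
and $x\in SMP$ whenever all its quantile assignments are stable matchings.

The next lemma is a variant of Lemma 12 of \cite{RRV} and Lemma 2 of \cite{NO}, with a hypothesis that concerns only the support.

\begin{lemma}\label{lem:floor}
Suppose that $x\in CP$ satisfies
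\begin{equation}\label{eq:star}
d_{f,w}(x)>0\ \Longrightarrow\ x_{f,j}>0\text{ for at least $q_f$ workers }j\succ_f w
\end{equation}
for all $(f,w)\in A$. Then $\mu_x$ is a stable matching, $\sum_jx_{f,j}=|\mu_x(f)|$ for every firm, and $x_{\emptyset,w}=1$ for every worker who is unmatched in $\mu_x$.
\end{lemma}

\subsection{Lift-and-Project Procedures.}

Let $Q\subseteq CP$ be convex. The weakest operator that we use splits on the second factor of (\ref{eq:ss}):
\[
\Sp(Q)=\bigcap_{(f,w)\in A}\operatorname{conv}\{x\in Q: d_{f,w}(x)\in\{0,1\}\}.
\]
A point survives if it can be conditioned, within $Q$, on the answer to any one question of the form ``does $w$ do at least as well as $f$?''

The \textit{Lov\'asz--Schrijver} set $N(Q)$ consists of the points $x\in Q$ that admit a symmetric matrix $Y$ of the following kind. Its column $\alpha$ is zero if $x_\alpha=0$. Otherwise that column is $x_\alpha z^\alpha$, for some $z^\alpha\in Q$ with $z^\alpha_\alpha=1$. The set $N_+(Q)$ is obtained by also requiring $Y-xx^{\top}$ to be positive semidefinite.

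For the \textit{Sherali--Adams} hierarchy, we identify two polynomials if they agree on all assignments. For example, $d_{f,w}^2=d_{f,w}$. A polynomial is \textit{conic of degree at most $k$} if it is a nonnegative combination of monomials of degree at most $k$, the constant $1$ included. A \textit{level-$k$ functional} is a linear map $L$ on the polynomials of degree at most $k+1$ such that:
\begin{enumerate}
\item $L(1)=1$, and $L(h)\ge0$ for all conic $h$ of degree at most $k+1$;
\item $L(hc_f)\ge0$ and $L(hg_{f,w})\ge0$ for all conic $h$ of degree at most $k$.
\end{enumerate}
The set of points $(L(x_\alpha))_\alpha$ is denoted by $SA_k$.

Since $1-x_\alpha$ is a sum of other variables, these are the usual definitions for our system. All these relaxations of $SCP$ contain $SMP$. It is standard that $SA_0=SCP$ and $SA_1=N(SCP)$; see Laurent \cite{La}.

\begin{lemma}\label{lem:incl}
$N(Q)\subseteq\Sp(Q)$ for every convex $Q\subseteq CP$, and $SA_k\subseteq\Sp(SA_{k-1})$ for every $k\ge1$.
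\end{lemma}

\section{The Semidefinite Relaxation.}

Let $\be$ and $\bv_\alpha$ be vectors in a Euclidean space. We write $\bp_{o,w}$, $\bd_{f,w}$ and $\bs_{f,w}$ for the vectors obtained from $p_{o,w}$, $d_{f,w}$ and $s_{f,w}$ by replacing $x_\alpha$ with $\bv_\alpha$ and the constant $1$ with $\be$.

\begin{definition}
A point $x\in CP$ belongs to the \textbf{semidefinite relaxation} $SDR$ if there are a unit vector $\be$ and vectors $\bv_\alpha$ such that:
\begin{enumerate}
\item[(V1)] $\ip{\be}{\bv_\alpha}=x_\alpha$ for all $\alpha$, and $\sum_o\bv_{o,w}=\be$ for all $w$;
\item[(V2)] $\ip{\bv_\alpha}{\bv_\beta}\ge0$ for all $\alpha,\beta$;
\item[(V3)] $\ip{\bs_{f,w}}{\bd_{f,w}}=0$ for all $(f,w)\in A$.
\end{enumerate}
\end{definition}

These are linear conditions on a Gram matrix that is positive semidefinite and entrywise nonnegative, that is, doubly nonnegative. They contain no counterpart of the integrality equation $x_\alpha^2=x_\alpha$. Their solutions in dimension one are the strongly stable fractional matchings.

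\begin{theorem}\label{thm:sdp}
In every many-to-one market with strict preferences, $SDR=SMP$. Moreover, all quantile assignments of a point of $SDR$ are stable matchings.
\end{theorem}

\begin{proof}
If $x=\sum_l\lambda_l\mu^l$ is a lottery over stable matchings, the vectors $\be=(\sqrt{\lambda_l})_l$ and $\bv_\alpha=(\sqrt{\lambda_l}\,\mu^l_\alpha)_l$ satisfy (V1)--(V3).

Conversely, let $x\in SDR$. Call a vector \textit{positive} if it is a nonnegative combination of the $\bv_\alpha$, possibly zero. Two positive vectors have a nonnegative inner product. Since $\be-\bv_\alpha$ is positive, $\|\bv_\alpha\|^2\le x_\alpha$. So $\bv_\alpha=0$ exactly when $x_\alpha=0$, and a positive vector orthogonal to $\be$ is zero.

\medskip
\noindent\textbf{Step 1: The initial matching.} Suppose that $\delta=d_{f,w}(x)>0$. By (V3),
\[
\sum_{j\succeq_fw}\ip{\bv_{f,j}}{\bd_{f,w}}=q_f\delta .
\]
Each term is at most $\delta$. The term $j=w$ is at most $\delta-\|\bd_{f,w}\|^2<\delta$, because $\be-\bv_{f,w}-\bd_{f,w}$ is positive. Hence at least $q_f$ of the other terms are nonzero, and (\ref{eq:star}) holds. Let $\mu^0=\mu_x$, which is stable by Lemma~\ref{lem:floor}.

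For a matching $\mu$, put $\bu^\mu_w=\sum_{o\succ_w\mu(w)}\bv_{o,w}$. Call a stable matching $\mu$ \textit{balanced} if every worker weakly prefers it to $\mu^0$ and, for every firm $f$, we have $|\mu(f)|=|\mu^0(f)|$ and
\begin{equation}\label{eq:bal}
\sum_{j:\ \mu(j)\succeq_jf}\bv_{f,j}=\sum_{j\in\mu(f)}(\be-\bu^\mu_j).
\end{equation}
The matching $\mu^0$ is balanced, since $\bv_{o,j}=0$ for $o\prec_j\mu^0(j)$.

Suppose that $\mu$ is balanced, $|\mu(f)|=q_f$, and $Z$ is a set of workers with $\mu(j)\succeq_jf$ for all $j\in Z$. Then (\ref{eq:bal}) shows that
\begin{equation}\label{eq:pos}
q_f\be-\sum_{j\in Z}\bv_{f,j}-\bu^\mu_l\quad\text{is positive for every }l\in\mu(f).
\end{equation}

\medskip
\noindent\textbf{Step 2: A sum of squares around a cycle.} Let $\mu$ be balanced, and suppose that $\bu^\mu_l\ne0$ for some worker $l$. Then $l$ is matched, say to $f$. Indeed, a worker unmatched in $\mu$ is unmatched in $\mu^0$, and Lemma~\ref{lem:floor} gives $x_{\emptyset,l}=1$ for such a worker.

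Some worker $j$ has $f\succ_j\mu(j)$. Otherwise, the inner product of (\ref{eq:bal}) with $\be$ would give $\sum_jx_{f,j}<|\mu(f)|$, against Lemma~\ref{lem:floor}. Let $n=n(f)$ be the best such worker for $f$. By stability, $|\mu(f)|=q_f$. Applying (\ref{eq:pos}) to $Z=\{j:j\succ_fn\}$, we see that $\bs_{f,n}+\bv_{f,n}-\bu_l^\mu$ is positive. So is $\bs_{f,n}+\bp_{f,n}-\bu^\mu_l$. Taking its inner product with $\bd_{f,n}=\be-\bp_{f,n}$ and using (V3), we get
\begin{equation}\label{eq:key}
\ip{\be-\bp_{f,n}}{\bu^\mu_l-\bp_{f,n}}\le0 .
\end{equation}
In particular $\bp_{f,n}\neq0$, since $\ip{\be}{\bu_l^\mu}>0$. As $\bu^\mu_n-\bp_{f,n}$ is positive, $\bu^\mu_n\ne0$.

Thus $l\mapsto n(\mu(l))$ maps $\{l:\bu^\mu_l\ne0\}$ into itself, and has a cycle $w_1,\dots,w_r$. With indices modulo $r$, write $f_i=\mu(w_i)$, so that $w_{i+1}=n(f_i)$. The firms $f_i$ are distinct. Put $\bu_i=\bu^\mu_{w_i}$ and $\bp_i=\bp_{f_{i-1},w_i}$. Adding (\ref{eq:key}) around the cycle gives
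\[
\frac12\sum_i\|\bp_{i+1}-\bp_i\|^2+\sum_i\ip{\be-\bp_{i+1}}{\bu_i-\bp_i}\le0 .
\]
Every term is nonnegative, so every term is zero. Hence all the $\bp_i$ equal one vector $\bt$. Moreover,
$0=\ip{\be-\bp_i}{\bu_i-\bp_i}\ge\|\bu_i-\bp_i\|^2$, because $\be-\bu_i$ is positive. Therefore
\begin{equation}\label{eq:t}
\bu_i=\bp_i=\bt\qquad(i=1,\dots,r).
\end{equation}

Let $\mu'$ be obtained from $\mu$ by moving each $w_i$ to $f_{i-1}$. These workers improve, and every firm keeps its number of workers. If $f\succ_w\mu'(w)$, then $\mu(f)$ consists of $q_f$ workers better than $w$. If $f$ receives a new worker, she is $n(f)\neq w$, and she is also better than $w$. So $\mu'$ is stable.

We check (\ref{eq:bal}) for $\mu'$. By (\ref{eq:t}), the options of $w_i$ strictly between $f_i$ and $f_{i-1}$ have zero vectors, so they change nothing. At $f_{i-1}$ the left side gains $\bv_{f_{i-1},w_i}=\bt-\bu^{\mu'}_{w_i}$. The right side loses $\be-\bt$ and gains $\be-\bu^{\mu'}_{w_i}$. Hence $\mu'$ is balanced.

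\medskip
\noindent\textbf{Step 3: The quantile assignments are matchings.} Since workers only improve, repeating Step 2 gives balanced matchings $\mu^0,\dots,\mu^m$ with $\bu^{\mu^m}_w=0$ for all $w$. Let $\bt_k$ be the vector (\ref{eq:t}) of the move from $\mu^{k-1}$ to $\mu^k$, and let $\theta_k=\ip{\be}{\bt_k}$.

Suppose that worker $w$ starts at $o_0$ and moves to $o_1,\dots,o_b$ at steps $k_1<\dots<k_b$. Then $x$ gives her no weight below $o_0$, above $o_b$, or strictly between two consecutive options of this list. Also $p_{o_a,w}(x)=\theta_{k_a}$, so these numbers do not increase with $a$. Consequently,
\[
\mu_{x,\theta}=\mu^0+\sum_{k:\ \theta_k\ge\theta}(\mu^k-\mu^{k-1}).
\]
In particular, $|\mu_{x,\theta}(f)|=|\mu^0(f)|$ for all $f$.

\medskip
\noindent\textbf{Step 4: They are stable.} We claim that
\begin{equation}\label{eq:mono}
w\succ_fj\ \text{ and }\ x_{f,j}>0\quad\Longrightarrow\quad p_{f,w}(x)\ge p_{f,j}(x).
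\end{equation}
By transitivity, we may assume that $j$ is the best worker below $w$ with $x_{f,j}>0$. If $j\in\mu^0(f)$, then $\mu^0(w)\succeq_wf$ by stability, and $p_{f,w}(x)=1$. Otherwise $j$ moves to $f$ at some step $k$, and replaces a worker $l$ with $\bu_l^{\mu^{k-1}}=\bt_k$. At that step $j=n(f)$, so (\ref{eq:pos}) applies to $Z=\{i:i\succeq_fw\}$. Thus $\bs_{f,w}-\bt_k$ is positive, and (V3) gives $\ip{\bd_{f,w}}{\bt_k}=0$. It follows that
\[
p_{f,j}(x)=\ip{\be}{\bt_k}=\ip{\bp_{f,w}}{\bt_k}\le\ip{\bp_{f,w}}{\be}=p_{f,w}(x),
\]
which proves the claim.

Now let $f\succ_w\mu_{x,\theta}(w)$, so that $p_{f,w}(x)<\theta$. Then $f\succ_w\mu^0(w)$. Hence $f$ fills its quota in $\mu^0$, and so also in $\mu_{x,\theta}$. Every $j\in\mu_{x,\theta}(f)$ has $x_{f,j}>0$ and $p_{f,j}(x)\ge\theta$, so $j\succ_fw$ by (\ref{eq:mono}). Thus $\mu_{x,\theta}$ is stable, and $x\in SMP$ by (\ref{eq:int}).
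\end{proof}

\begin{corollary}\label{cor:plus}
In every many-to-one market with strict preferences, $N_+(SCP)=SMP$.
\end{corollary}

\begin{proof}
Given $x\in N_+(SCP)$, take vectors $\be,\bv_\alpha$ with Gram matrix $\left(\begin{smallmatrix}1&x^\top\\x&Y\end{smallmatrix}\right)$. Condition (V2) is immediate. Condition (V1) holds because $\sum_o\bv_{o,w}-\be$ is orthogonal to all these vectors. If $\alpha=(o,w)$ with $o\prec_wf$ and $x_\alpha>0$, then $d_{f,w}(z^\alpha)=1$. The inequalities $g_{f,w}\ge0$ and $c_f\ge0$ then force $s_{f,w}(z^\alpha)=0$. Adding over these $\alpha$ with weights $x_\alpha$ gives (V3).
\end{proof}

\section{The Linear Relaxations.}

The last proof derives (V3) without using semidefiniteness. So one linear round imposes the linearized strong stability equations. The following market shows that it can still leave points outside $SMP$.

\begin{example}\label{ex:one}
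Start with five firms, with quotas $2,2,2,3,1$, and ten workers:
\[
\begin{array}{lll}
f_1:w_1,w_2,w_3,w_4,w_5,w_6 & \quad w_1:f_2,f_1 &\quad w_6:f_1,f_2\\
f_2:w_3,w_6,w_1,w_5 & \quad w_2:f_3,f_1 &\quad w_7:f_4,f_3\\
f_3:w_7,w_8,w_9,w_2 & \quad w_3:f_1,f_2 &\quad w_8:f_4,f_3\\
f_4:w_9,w_{10},w_5,w_7,w_8,w_4 & \quad w_4:f_4,f_1,f_5 &\quad w_9:f_3,f_4\\
f_5:w_4,w_{10} & \quad w_5:f_2,f_1,f_4 &\quad w_{10}:f_5,f_4.
\end{array}
\]
Then raise each quota by $45$, and put at the top of each firm's list $45$ \textit{permanent} workers who accept only that firm. In the matchings below, the permanent workers are at their firms. The table gives the index of the firm of every other worker.
\[
\begin{array}{c|cccccccccc}
&w_1&w_2&w_3&w_4&w_5&w_6&w_7&w_8&w_9&w_{10}\\\hline
\mu_1&1&1&2&5&4&2&3&3&4&4\\
\mu_2&1&1&2&5&4&2&4&3&3&4\\
\mu_3&2&1&1&5&4&2&3&3&4&4\\
\mu_4&2&1&1&5&4&2&4&3&3&4\\
\mu_5&2&3&1&1&4&2&4&4&3&5\\
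\mu_6&2&3&1&4&1&2&4&4&3&5\\
\mu_7&2&3&1&4&2&1&4&4&3&5\\
\omega&2&3&1&5&2&1&4&4&3&4
\end{array}
\]
All firms are full in each row. The matchings $\mu_1,\dots,\mu_7$ are stable, and $\omega$ is blocked by $(f_1,w_4)$. Put
\[
\bar x=\frac1{15}\Big(2\sum_{i=1}^7\mu_i+\omega\Big).
\]
Every stable matching satisfies
\[
d_{f_1,w_3}+d_{f_1,w_4}\le x_{f_1,w_1}+x_{f_1,w_2}.
\]
Indeed, if $w_3$ does worse than $f_1$, then $f_1$ employs both $w_1$ and $w_2$. If $w_4$ does worse than $f_1$, then $f_1$ employs at least one of them. This inequality is tight at each $\mu_i$ and fails at $\omega$. Hence $\bar x\notin SMP$.
\end{example}

\begin{lemma}\label{lem:ex}
In Example~\ref{ex:one}, $\bar x\in N(SCP)$.
\end{lemma}

\begin{theorem}\label{thm:two}
In every many-to-one market with strict preferences,
\[
\Sp(\Sp(SCP))=N(N(SCP))=SA_2=SMP .
\]
There is such a market in which none of $\Sp(SCP)$, $N(SCP)$ and $SA_1$ equals $SMP$.
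\end{theorem}

\begin{proof}
The second statement follows from Example~\ref{ex:one} and Lemmas~\ref{lem:incl} and~\ref{lem:ex}. For the first, by Lemma~\ref{lem:incl} it is enough to prove that $\Sp(\Sp(SCP))\subseteq SMP$.

Every $z\in\Sp(SCP)$ satisfies (\ref{eq:star}). Indeed, if $d_{f,w}(z)>0$, there is $z'\in SCP$ with $d_{f,w}(z')=1$ whose support is contained in that of $z$. Then $\sum_{j\succ_fw}z'_{f,j}\ge q_f$, so this sum has at least $q_f$ positive terms. By Lemma~\ref{lem:floor}, $\mu_z$ is stable.

Let $x\in\Sp(\Sp(SCP))$ and $0<\theta\le1$. Fix a worker $w$, and put $o=\mu_{x,\theta}(w)$ and $\lambda=p_{o,w}(x)\ge\theta$. There is $z\in\Sp(SCP)$ with $p_{o,w}(z)=1$ and $x\ge\lambda z$. If $o=\emptyset$ we take $z=x$, and otherwise we split on $d_{o,w}$. The stable matching $\nu_w=\mu_z$ satisfies $\nu_w(w)\succeq_wo$. For every worker $j$,
\[
p_{\nu_w(j),j}(x)\ge\lambda\,p_{\nu_w(j),j}(z)=\lambda\ge\theta,
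\]
so $\mu_{x,\theta}(j)\succeq_j\nu_w(j)$.

Thus $\mu_{x,\theta}$ gives each worker her best option among the stable matchings $\nu_w$, $w\in W$. It is stable by the Lattice Theorem, and $x\in SMP$ by (\ref{eq:int}).
\end{proof}

\section{Markets with Indifferences.}

Rankings are now weak orders, with $\emptyset$ strictly last for every worker. A matching is (weakly) stable if, whenever $f\succ_w\mu(w)$, the set $\mu(f)$ consists of $q_f$ workers whom $f$ likes at least as well as $w$. The function $d_{f,w}$ still counts the options strictly worse than $f$, and we put
\[
g_{f,w}=\sum_{j\succeq_fw,\ j\ne w}x_{f,j}-q_f\,d_{f,w}.
\]
With this change, $SCP$ and $SA_k$ are defined as before.\footnote{The program in \cite{KM} includes the term $j=w$ in this sum. Theorem~\ref{thm:ties} also holds for that weaker system, because the upper bounds use $g_{f,w}$ only through $d_{f,w}g_{f,w}$, and $d_{f,w}x_{f,w}=0$.}

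\begin{definition}
Let $f$ have quota $q$, and let $T=\{w_1,\dots,w_q\}$ be a set of workers forming acceptable pairs with $f$, indexed so that $w_q\succeq_f\dots\succeq_fw_1$. The \textbf{comb inequality} with \textbf{teeth} $T$ is
\[
\kappa:=\sum_{j\notin T,\ j\succeq_fw_1}x_{f,j}-\sum_{w\in T}d_{f,w}\ \ge\ 0 .
\]
Its \textbf{rank} is the least $k$ such that it holds on $SA_k$.
\end{definition}

With strict preferences these are the inequalities of \cite{BB}, and Theorem~\ref{thm:two} shows that their rank is at most two.

Write $x_r=x_{f,w_r}$, $d_r=d_{f,w_r}$ and $u_r=1-x_r-d_r$. Each is a sum of variables. Put $D=\sum_rd_r$ and $U=\sum_ru_r$, and notice that $\kappa+D$ is also a sum of variables.

\begin{lemma}\label{lem:local}
Let $L$ be a level-$k$ functional with $k\ge1$.
\begin{enumerate}
\item $L(hd_r\kappa)\ge L(hd_rU)$ for every conic $h$ of degree at most $k-1$.
\item If $i=r$ or $w_r\succ_fw_i$, then $L(hd_rx_i)=0$ for every polynomial $h$ of degree at most $k-1$.
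\end{enumerate}
\end{lemma}

The lower bounds come from two markets in which the applicants to one firm can vary freely.

\begin{example}\label{ex:two}
A firm $f$ with quota $q$ accepts $q$ teeth and $M$ \textit{outsiders}. It ranks the outsiders strictly, and above the teeth. Writing $(a)_b=a(a-1)\cdots(a-b+1)$, we take $M\ge 2q+2$ so large that $(M-q)_b\ge\frac34(M)_b$ for all $b\le q+2$. Each tooth or outsider $w$ accepts $f$ and a private firm $f_w$ of quota one, which she strictly prefers. The only other worker acceptable to $f_w$ is a private rival $w'$.
\begin{itemize}
\item In \textit{market I}, all firms have strict preferences. Firm $f$ has $w_q\succ_f\dots\succ_fw_1$, and $f_w$ prefers $w'$ to $w$. The rival $w'$ is indifferent between $f_w$ and a firm $f'_w$ of quota one that accepts only her.
\item In \textit{market II}, all workers have strict preferences. Firm $f$ is indifferent among the teeth, and $f_w$ is indifferent between $w$ and $w'$. The rival $w'$ accepts only $f_w$.
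\end{itemize}
A \textit{pattern} $z$ gives each tooth one of three states: $\mathsf u$ (at her private firm), $\mathsf x$ (at $f$), or $\mathsf d$ (unmatched). It is \textit{admissible} if $f$ does not strictly prefer any tooth in state $\mathsf d$ to a tooth in state $\mathsf x$. Let $m(z)$ be the number of teeth not in state $\mathsf x$, and $U(z)$ the number in state $\mathsf u$.
\end{example}

\begin{lemma}\label{lem:terms}
In either market of Example~\ref{ex:two}, suppose that the comb inequality holds on $SA_k$, where $k\le q$, and put $K=k+2$. Then there is a finite family of terms $\tau$, each prescribing the state $\mathsf u$ or $\mathsf x$ for at most $K$ teeth, with weights $\beta_\tau(1),\dots,\beta_\tau(q)\ge0$ such that:
\begin{enumerate}
\item $\beta_\tau(m')\ge\frac34\beta_\tau(m)$ whenever $m\le m'$.
\item For every admissible pattern $z$ with $m(z)\ge1$,
\[
\sum_{\tau\text{ agrees with }z}\beta_\tau(m(z))\le\frac{U(z)}{m(z)} .
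\]
If $z$ has no state $\mathsf d$, both sides equal $1$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:ties}
Consider many-to-one markets with indifferences, and comb inequalities of a firm with quota $q\ge4$.
\begin{enumerate}
\item Every such inequality has rank at most $q$. In some market where all workers have strict preferences, one has rank at least $(q-7)/3$.
\item If the firm ranks the teeth strictly, the rank is at most $\log_2\log_2q+6$. In some market where all firms have strict preferences, one has rank at least $\log_2\log_2q-5$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1, upper bound.} Let $L$ have level $q$. Multiply $\kappa$ by
\[
1=\prod_{i=1}^q(1-d_i)+\sum_{r=1}^qd_r\prod_{i<r}(1-d_i).
\]
The first term gives $(\kappa+D)\prod_i(1-d_i)$, which is conic. Lemma~\ref{lem:local} shows that $L$ is nonnegative on each of the others. Hence $L(\kappa)\ge0$.

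\medskip
\noindent\textbf{Part 1, lower bound.} Apply Lemma~\ref{lem:terms} to market II, with $k$ the rank. All patterns are admissible. Let $z$ have state $\mathsf u$ at $w_1$ and $\mathsf x$ elsewhere. The weights $\beta_\tau(1)$ of the terms that agree with $z$ add up to $1$. Change one of the other $q-1$ teeth, chosen uniformly, to $\mathsf d$. Each of these terms still agrees with probability at least $1-K/(q-1)$. The new pattern has $m=2$ and $U=1$, so
\[
\frac34\Big(1-\frac K{q-1}\Big)\le\frac12 .
\]
Thus $K\ge(q-1)/3$, that is, $k\ge(q-7)/3$.

\medskip
\noindent\textbf{Part 2, upper bound.} Put $S=\lceil\log_2(q+1)\rceil$, $H=\lceil\log_2(S+1)\rceil$ and $k=H+4$. Since $S+1\le2\log_2q$, we have $k\le\log_2\log_2q+6$. Let $L$ have level $k$. All polynomials to which we apply $L$ below have degree at most $k+1$.

The argument encodes a randomized search for a tooth with $d_r=1$. If the search finds one, Lemma~\ref{lem:local} bounds $\kappa$ below by $U$. Otherwise we only know that $\kappa\ge-D$. We show that the gains pay for the losses.

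For $r>q$, set $x_r=1$ and $d_r=u_r=0$. For $1\le\ell\le S$, let $B_\ell=\{2^{\ell-1},\dots,2^\ell-1\}$. Let $\bar x_\ell,\bar d_\ell,\bar u_\ell$ be the averages of $x_r,d_r,u_r$ over $B_\ell$. Put $U_\ell=2^{\ell-1}\bar u_\ell$, so that $U=\sum_\ell U_\ell$.

Build a binary tree with root $[0,S]$. A node $[a,b]$ with $a<b$ has split point $i=\lceil(a+b)/2\rceil$ and children $[a,i-1]$ and $[i,b]$. Label the edge to the first child by $\bar x_i$, and the edge to the second by $\bar u_i+\bar d_i$. The leaves are $0,\dots,S$, and the depth is at most $H$. Let $\pi_\ell$ be the product of the labels leading to leaf $\ell$. Then $\sum_\ell\pi_\ell=1$. Each $i\geq 1$ is the split point of exactly one node, which is an ancestor of the leaves $i-1$ and $i$. Hence $\pi_0$ has the factor $\bar x_1=x_1$. For $\ell\ge1$ we can write
\[
\pi_\ell=(\bar u_\ell+\bar d_\ell)\,\pi'_\ell ,
\]
where $\pi'_\ell$ has the factor $\bar x_{\ell+1}$ if $\ell<S$.

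We need two properties of these polynomials.
\begin{enumerate}
\item[(a)] Inside $L$, in a product with $\pi_0$ every $d_r$ may be replaced by zero. In a product with $\pi'_\ell$, every $d_r$ with $r\ge2^{\ell+1}$ may be replaced by zero. This follows from Lemma~\ref{lem:local}(2), and is trivial for $\ell=S$.
\item[(b)] The polynomial $\sum_{i\le\ell}\pi_i-\pi'_\ell$ is conic of degree at most $H$. To see this, write $\pi'_\ell=\rho\sigma$, where $\rho$ is the product of the labels above the node with split point $\ell$. Then $\pi'_\ell=\pi_\ell+\rho\bar x_\ell-\rho\bar x_\ell(1-\sigma)$. Here $\rho\bar x_\ell$ is the sum of $\pi_i$ over a set of leaves $i<\ell$, and $1-\sigma$ is conic by telescoping the product $\sigma$.
\end{enumerate}

For $\ell\ge1$ define
\[
\delta_\ell=2^{-\ell-1}\sum_{r<2^{\ell+1}}d_r,\qquad E_\ell=\pi'_\ell\,\bar u_\ell\,(1-\delta_\ell)^4,
\]
and let $\gamma(t)=1-(1-t)^4=t\sum_{j=0}^3(1-t)^j$. Both $\delta_\ell$ and $1-\delta_\ell$ are conic of degree at most one. So $\gamma(\delta_\ell)$ is conic of degree at most four. For $0\le\lambda\le1$, the polynomials
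\begin{align}
\gamma(\delta_\ell)-4\delta_\ell(1-\delta_\ell)^4&=\delta_\ell^2\sum_{j=0}^3(j+1)(1-\delta_\ell)^j,\label{eq:g1}\\
\gamma(\delta_\ell)-\gamma(\lambda\delta_\ell)&=(1-\lambda)\delta_\ell\sum_{j=0}^3(1-\lambda\delta_\ell)^j(1-\delta_\ell)^{3-j}\label{eq:g2}
\end{align}
are conic of degrees at most five and four. Put
\[
G=1-\pi_0-\sum_{\ell\ge1}E_\ell=\sum_{\ell\ge1}\Big(\pi_\ell\,\gamma(\delta_\ell)+\pi'_\ell\,\bar d_\ell\,(1-\delta_\ell)^4\Big).
\]
This is a sum of products $hd_r$ with $h$ conic of degree at most $k-1$. Hence $L(G\kappa)\ge L(GU)$ by Lemma~\ref{lem:local}. Since $\kappa+D$ is conic and $L(\pi_0D)=0$, we obtain
\begin{equation}\label{eq:gain}
L(\kappa)\ \ge\ L(GU)-\sum_{\ell\ge1}L(E_\ell D).
\end{equation}
For each $\ell\ge1$,
\begin{align*}
L(E_\ell D)&=L\big(U_\ell\,\pi'_\ell\cdot4\delta_\ell(1-\delta_\ell)^4\big)&&\text{by (a)}\\
&\le L\big(U_\ell\,\pi'_\ell\,\gamma(\delta_\ell)\big)&&\text{by (\ref{eq:g1})}\\
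&\le\sum_{i=0}^\ell L\big(U_\ell\,\pi_i\,\gamma(\delta_\ell)\big)&&\text{by (b)}\\
&=\sum_{i=1}^\ell L\big(U_\ell\,\pi_i\,\gamma(2^{i-\ell}\delta_i)\big)&&\text{by (a)}\\
&\le\sum_{i=1}^\ell L\big(U_\ell\,\pi_i\,\gamma(\delta_i)\big)\ \le\ L(U_\ell G)&&\text{by (\ref{eq:g2}) and the form of $G$.}
\end{align*}
Adding over $\ell$ and substituting in (\ref{eq:gain}) gives $L(\kappa)\ge0$.

\medskip
\noindent\textbf{Part 2, lower bound.} Apply Lemma~\ref{lem:terms} to market I, with $k$ the rank. We may assume that $K\le q/2$, since otherwise the bound is immediate. Put $R=\lfloor\log_2q\rfloor-2$.

For $1\le\ell\le R$, let $z^\ell$ have state $\mathsf u$ at the teeth $1,\dots,2^\ell$ and $\mathsf x$ elsewhere. Let $\mathcal T_\ell$ consist of the terms that agree with $z^\ell$ and prescribe $\mathsf u$ at some tooth in $(2^{\ell-1},2^\ell]$. These families are disjoint, because the largest index at which a term prescribes $\mathsf u$ determines $\ell$.

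Change all teeth in $(2^{\ell-1},2^\ell]$ to $\mathsf d$. The resulting pattern is admissible, and has $m=2^\ell$ and $U=2^{\ell-1}$. Every term outside $\mathcal T_\ell$ that agrees with $z^\ell$ also agrees with it. Comparing the two patterns in Lemma~\ref{lem:terms}(2), we get
\[
\sum_{\tau\in\mathcal T_\ell}\beta_\tau(2^\ell)\ge\frac12 .
\]

Now draw $z$ uniformly from $\{\mathsf u,\mathsf x\}^q$. A given term agrees with $z$ with probability at least $2^{-K}$. It leaves at least $q/2$ teeth free. So, conditional on agreement, $m(z)\ge q/4\ge2^R$ with probability at least $1/2$. Taking expectations in Lemma~\ref{lem:terms}(2) and using Lemma~\ref{lem:terms}(1) yields
\[
1\ \ge\ R\cdot2^{-K}\cdot\frac12\cdot\frac34\cdot\frac12 .
\]
Since $K\ge2$, it follows that $\log_2q<R+3\le\frac{16}3\,2^K+3\le2^{K+3}$. Hence $k=K-2\ge\log_2\log_2q-5$.
\end{proof}

\section*{Conclusions.}

With strict preferences, the semidefinite relaxation of the strong stability equations describes exactly the lotteries over stable matchings. The linear procedures reach the same set in two rounds, and sometimes need both. With indifferences, the number of Sherali--Adams rounds needed for a comb inequality can grow with the quota. The growth is doubly logarithmic when only workers are indifferent, and linear when firms are. This last result concerns the comb inequalities only, and does not describe the convex hull of the weakly stable matchings. We leave open whether semidefinite hierarchies derive these inequalities faster.

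\appendix
\section{Appendix}
\subsection*{Proofs of the Lemmas.}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Let $T_f$ consist of the $q_f$ best workers $j$ with $x_{f,j}>0$, or of all of them if there are fewer. By (\ref{eq:star}), each $w\in T_f$ has $d_{f,w}(x)=0$, so $\mu_x(w)=f$ and $x_{\emptyset,w}=0$. Hence the sets $T_f$ are disjoint, and their members alone contribute $\sum_f|T_f|$ to $\sum_f\sum_jx_{f,j}$.

On the other hand, $\sum_jx_{f,j}\le|T_f|$ for every $f$. So equality holds for every $f$, and all other workers have $x_{\emptyset,w}=1$. Thus $\mu_x(f)=T_f$, and $\mu_x$ is a matching. If $f\succ_w\mu_x(w)$, then $d_{f,w}(x)>0$. By (\ref{eq:star}), $T_f$ then consists of $q_f$ workers better than $w$. So $\mu_x$ is stable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:incl}]
Let $x\in N(Q)$, and fix $(f,w)\in A$. By symmetry, $\sum_oY_{\beta,(o,w)}=\sum_oY_{(o,w),\beta}=x_\beta$ for every $\beta$. So $x$ is a convex combination of the points $z^{(o,w)}$, and $d_{f,w}$ is $0$ or $1$ at each of them.

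Let $L$ have level $k$, and put $d=d_{f,w}$. If $L(d)\in\{0,1\}$, it suffices to note that $SA_k\subseteq SA_{k-1}$. Otherwise, consider the maps $h\mapsto L(dh)/L(d)$ and $h\mapsto L((1-d)h)/L(1-d)$. They are level-$(k-1)$ functionals, because $d$ and $1-d$ are conic. They give $d$ the values $1$ and $0$, and the point of $L$ is a convex combination of their points.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
Let $[w:f\to f']$ be the vector with entry $-1$ at $(f,w)$, entry $1$ at $(f',w)$, and zeros elsewhere. Define four exchanges:
\begin{align*}
\varphi&=[w_4:f_5\to f_4]+[w_{10}:f_4\to f_5],&\psi&=[w_6:f_2\to f_1]+[w_3:f_1\to f_2],\\
\chi&=[w_8:f_3\to f_4]+[w_7:f_4\to f_3],&\eta&=[w_1:f_2\to f_1]+[w_3:f_1\to f_2].
\end{align*}
Their entries add up to zero at every worker and at every firm. Put
\[
15Y=2\sum_{i=1}^7\mu_i\mu_i^\top+\omega\omega^\top+\varphi\psi^\top+\psi\varphi^\top+\chi\eta^\top+\eta\chi^\top .
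\]
This matrix is symmetric. Its diagonal is $\bar x$, since $\varphi$ and $\psi$ have disjoint supports, and so do $\chi$ and $\eta$. The columns with $\bar x_\alpha=0$ are those of the option $\emptyset$, and they are zero.

Column $\alpha$ of $15Y$ is $2\sum_{i\in J}\mu_i+r$, where $J$ lists the matchings $\mu_i$ that use $\alpha$. Outside the following table, either $r=0$, or $r=\omega$ and $7\in J$.
\[
\begin{array}{l|l|l|l}
\alpha&J&r&\text{negative entries of $r$ lie in}\\\hline
(f_1,w_1)&1,2&\chi&\mu_2\\
(f_2,w_3)&1,2&\varphi+\chi&\mu_2\\
(f_5,w_4),(f_4,w_{10})&1,\dots,4&\omega-\psi&\mu_1\\\hline
(f_2,w_6)&1,\dots,6&-\varphi&\mu_6\\
(f_3,w_7)&1,3&\eta&\mu_3\\
(f_3,w_8)&1,\dots,4&-\eta&\mu_1\\\hline
(f_2,w_1)&3,\dots,7&\omega-\chi&\mu_3\\
(f_1,w_3)&3,\dots,7&\omega-\varphi-\chi&\mu_3,\mu_7\\
(f_4,w_4)&6,7&\psi&\mu_6\\
(f_5,w_{10})&5,6,7&\psi&\mu_6\\
(f_1,w_6)&7&\omega+\varphi&\text{(none)}\\
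(f_4,w_7)&2,4,\dots,7&\omega-\eta&\mu_2\\
(f_4,w_8)&5,6,7&\omega+\eta&\text{(none)}
\end{array}
\]
All negative entries of $r$ equal $-1$. So each column is nonnegative, and is positive on every pair used by some $\mu_i$ with $i\in J$. Dividing the column by $15\bar x_\alpha$ gives a point $z\in CP$ with $z_\alpha=1$. In $z$, all firms are full, nobody is unmatched, and every positive entry is at least $1/15$.

We claim that
\begin{equation}\label{eq:ac}
z_{f,j}>0\ \text{ and }\ w\succ_fj\quad\Longrightarrow\quad p_{f,w}(z)>0 .
\end{equation}
If $7\in J$ this is clear, since $\mu_7$ gives every worker her first choice. If $(f,j)$ is used by some $\mu_i$ with $i\in J$, it follows from the stability of $\mu_i$. Only the following pairs $(f,j)$ remain:
\begin{itemize}
\item in the first row of the table, $(f_4,w_8)$;
\item in the second, $(f_4,w_8)$, $(f_4,w_4)$ and $(f_5,w_{10})$;
\item in the third, $(f_4,w_8)$, $(f_3,w_2)$ and $(f_2,w_5)$. Here the entry $(f_1,w_6)$ of $\omega$ is cancelled by $\psi$.
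\end{itemize}
In these rows $1\in J$, which takes care of the workers in $\mu_1(f)$. The other workers to be checked are $w_7$ at $f_4$, $w_9$ at $f_3$, $w_1$ at $f_2$, and $w_8$ at $f_4$. The first two of these pairs are used by $\mu_2$. The third is needed only in the third row, where it is used by $\mu_3$. The last has $z_{f_4,w_8}>0$ in all three rows. This proves (\ref{eq:ac}).

For a permanent worker, $d_{f,w}(z)=0$, so $g_{f,w}(z)\ge0$. For any other worker, since $f$ is full,
\[
g_{f,w}(z)=q_f\,p_{f,w}(z)-\sum_{j\preceq_fw}z_{f,j},
\]
and the last sum is at most $3$. If $p_{f,w}(z)=0$, that sum is zero by (\ref{eq:ac}). Otherwise $q_f\,p_{f,w}(z)\ge45/15=3$. Hence $z\in SCP$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We have $\kappa-U=\sum_{j\succeq_fw_1}x_{f,j}-q$. Since $d_r^2=d_r$, the polynomial $d_r(\kappa-U)$ equals $d_rg_{f,w_r}$ plus $d_r$ times a sum of variables. This proves the first statement.

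For the second, $d_rx_r=0$, and
\[
d_r(g_{f,w_r}+c_f)=-d_r\sum_{j\prec_fw_r}x_{f,j}.
\]
Multiply by a monomial $h$ of degree at most $k-1$ and apply $L$. The left side is nonnegative, and so is each $L(hd_rx_{f,j})$. Hence these terms vanish. Linearity extends the conclusion to every $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:terms}]
A \textit{configuration} consists of a pattern and a set of outsiders assigned to $f$. The other outsiders are at their private firms. Each rival $w'$ takes $f_w$ if $w$ does not. Otherwise she takes $f'_w$ in market I, and is unmatched in market II. We use only two kinds of configurations, and both are stable matchings.
\begin{enumerate}
\item[(i)] No tooth is in state $\mathsf d$, and no outsider is at $f$. Here $\kappa=0$.
\item[(ii)] The pattern $z$ is admissible, and exactly $m(z)$ outsiders are at $f$. Here $c_f=0$ and $\kappa=U(z)$.
\end{enumerate}

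By Farkas' lemma, $\kappa$ is a nonnegative combination of monomials of degree at most $k+1$ and of products of the constraints with monomials of degree at most $k$. On stable matchings, every stability constraint satisfies
\[
g_{i,w}=(1-d_{i,w})\sum_{j\succeq_iw,\ j\ne w}x_{i,j},
\]
and the right side is conic of degree at most two. On configurations, $c_{f_w}=0$ and $c_{f'_w}=x_{f_w,w'}$. Therefore, on the configurations (i) and (ii),
\begin{equation}\label{eq:cert}
\kappa=\sum_\tau\lambda_\tau\,\tau+hc_f ,
\end{equation}
where $h$ is conic, $\lambda_\tau>0$, and each $\tau$ is a monomial of degree at most $K$. The position of $w'$ is determined by that of $w$. After splitting monomials into cases and discarding the impossible ones, we may thus assume that each $\tau$ is the indicator of prescribed positions for at most $K$ teeth and outsiders.

Our family consists of the terms that prescribe no state $\mathsf d$. Suppose that such a term requires $a$ outsiders to be at $f$ and $b$ to be at their private firms. Then $a\ge1$. Otherwise the term would equal $1$ at a configuration of kind (i), where $\kappa=0$ and all summands of (\ref{eq:cert}) are nonnegative. A uniformly chosen set of $m$ outsiders meets these requirements with probability $(m)_a(M-m)_b/(M)_{a+b}$. Define
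\[
\beta_\tau(m)=\lambda_\tau\,\frac{(m-1)_{a-1}\,(M-m)_b}{(M)_{a+b}}\qquad(1\le m\le q).
\]
The factor $(m-1)_{a-1}$ does not decrease with $m$, so the first statement follows from the choice of $M$.

For the second, average (\ref{eq:cert}) over the configurations of kind (ii) with pattern $z$, and divide by $m(z)$. The terms outside our family contribute a nonnegative amount, which is zero if $z$ has no state $\mathsf d$.
\end{proof}

\end{document}
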